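\documentclass[aps,prl,twocolumn]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm,bbm,braket}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{A direct proof of the Sharma--Warsi bound on the reliability of
quantum information transmission}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Sharma and Warsi bounded the fidelity of any code that sends half of a
maximally entangled state through a finite-dimensional quantum channel.
Their proof rests on the data processing inequality for a quantum R\'enyi
divergence. We give a short, self-contained proof that does without it.
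Writing a partial trace as a sum over the dense coding unitaries allows an
argument of Ogawa and Nagaoka for classical messages to be applied to
entanglement. The exponential bound on the fidelity then follows from the
monotonicity of the matrix root, and the finer bound in terms of a binary
divergence follows from its concavity. The proof works for every R\'enyi
order greater than one.
\end{abstract}

\maketitle

A code for a noisy channel trades the amount of information it carries
against the reliability with which that information arrives. A converse
bound limits this trade. Bounds of exponential form are especially useful,
since they are the starting point for showing that the reliability decays
exponentially at rates above capacity.

For classical messages, such a bound was found by Arimoto \cite{arimoto},
using Gallager's function $E_0$ \cite{gallager}, and was extended to quantum
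channel outputs by Ogawa and Nagaoka \cite{on}. Sharma and Warsi \cite{sw}
obtained its counterpart for quantum information. If $n$ uses of a
finite-dimensional channel carry half of a maximally entangled state at rate
$\cR$ with fidelity at least $\bF$, then
\begin{equation}
\label{bound}
\bF \le e^{sn\cR - E_0(s)_\rho}
\end{equation}
for $s\in[-1/2,0)$. Here $E_0$, defined below, is evaluated on the joint
state $\rho$ of the reference and all the channel outputs. They deduce
Eq.~\eqref{bound} from their main theorem (Theorem 1 of Ref.~\cite{sw}),
which is finer because it also accounts for the weight $1-\bF$ of failure.
We prove both statements in full.

The earlier routes to these statements compare $\rho$ with a second operator
$\one\otimes\sigma$, which need not commute with it, and control how the
pair behaves under a measurement. Ref.~\cite{sw} uses Petz's data processing
inequality \cite{petz}, a strategy also found in
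Refs.~\cite{nagaoka,pv}. The usual proof of that inequality combines the
operator convexity of a power with the relative modular operator and the
operator Jensen inequality. For measurements one can instead use pinching
and a limit of many copies \cite{hayashi}. Later work uses the sandwiched
divergence \cite{mo,tww,ct}, from which the bounds of Ref.~\cite{sw} follow
by the Araki--Lieb--Thirring (ALT) inequality. The shortest argument of this
type that we know is that of Cheng and Gao \cite{cg}, given for hypothesis
testing and classical messages. It replaces data processing by variational
formulas derived from the trace H\"older inequality, and ALT is then needed
to reach the divergence of Ref.~\cite{sw}. Table \ref{tab} compares these
routes.

\begin{table}[b]
\caption{\label{tab}Matrix inequalities behind the routes to the bounds of
Ref.~\cite{sw}.}
\begin{ruledtabular}
\begin{tabular}{l|l}
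{\bf Route} & {\bf Rests on} \\ \hline
Ref.~\cite{sw} & Petz's data processing inequality \\
Ref.~\cite{hayashi} & Pinching of many copies \\
Refs.~\cite{mo,tww,ct} & Sandwiched data processing, ALT \\
Ref.~\cite{cg} & Variational formulas, ALT \\
This paper & The matrix root is monotone and concave
\end{tabular}
\end{ruledtabular}
\end{table}

Our argument works with $\rho$ alone. Let $M=e^{n\cR}$ be the dimension of
the reference $A$, and let $\lambda=1/(1+s)$. The operator
$M\,\one\otimes\tr_A\rho^\lambda$ is a sum of $M^2$ unitary conjugates of
$\rho^\lambda$, one of which is $\rho^\lambda$ itself. Dropping the others
and taking roots gives
\begin{equation}
\label{key}
\rho \le M^{1/\lambda}\,\one\otimes(\tr_A\rho^\lambda)^{1/\lambda}.
\end{equation}
Evaluating the fidelity on both sides gives Eq.~\eqref{bound}. Keeping the
other terms, with suitable weights, gives the finer theorem.

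The ingredients are known. Dropping terms and taking a root is the proof of
Lemma 1 of Ogawa and Nagaoka \cite{on}, which is the work closest to ours.
The conjugates are the signal states of dense coding \cite{bw}; see
Ref.~\cite{chl} for a related link between dense coding and fidelity. Carlen
and Lieb \cite{cl} studied $\tr(\tr_A\rho^\lambda)^{1/\lambda}$ by writing
the partial trace as an average over unitaries, a device due to Uhlmann. The
case $\lambda=2$ of Eq.~\eqref{bound} appears, as a bound on the conditional
min-entropy, in Tyson's work \cite{tyson}. Our contribution is to combine
these ideas into a direct proof of the whole theorem. We make no claim of
novelty for the inequalities themselves, including the range $\lambda>2$,
and we do not recover the sharper sandwiched bounds.

All systems below are finite dimensional. We fix $\lambda>1$ and put
$s=\lambda^{-1}-1\in(-1,0)$. The R\'enyi divergence of positive semidefinite
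matrices is
\[
D_\lambda(\rho\|\sigma)=\frac{1}{\lambda-1}\ln\tr\rho^\lambda\sigma^{1-\lambda},
\]
with the value $+\infty$ unless the support of $\sigma$ contains that of
$\rho$. Following Ref.~\cite{sw}, we write $\bD_\lambda(\alpha\|\beta)$ for
the divergence between $\mathrm{diag}(\alpha,1-\alpha)$ and
$\mathrm{diag}(\beta,1/\beta-\beta)$. For a state $\rho^{AB}$ we set
\begin{align*}
\omega &:= (\tr_A\rho^\lambda)^{1/\lambda}, \qquad
E_0(s)_\rho := -\ln\tr\omega, \\
K_\lambda(A\rangle B)_\rho &:= \inf_{\sigma} D_\lambda(\rho\|\one\otimes\sigma),
\end{align*}
where $\sigma$ ranges over the states of $B$.

We use two known lemmas, each of which takes a few lines to prove. The first
is textbook material \cite{bhatia}. The second, from Ref.~\cite{sw}, serves
only to express the result in terms of $K_\lambda$ and is not needed for
Eq.~\eqref{bound}.

\begin{lemma}
\label{root}
For $0<\theta<1$, the map $X\mapsto X^\theta$ on positive semidefinite
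matrices is monotone and concave. That is, $X\le Y$ implies
$X^\theta\le Y^\theta$, and
$\sum_k q_kX_k^\theta\le(\sum_k q_kX_k)^\theta$ for every probability
vector $q$.
\end{lemma}
\begin{proof}
This is given in the Appendix.
\end{proof}

\begin{lemma}
\label{closed}
Every state $\rho^{AB}$ satisfies
\[
e^{(\lambda-1)K_\lambda(A\rangle B)_\rho}=(\tr\omega)^\lambda .
\]
\end{lemma}
\begin{proof}
This is given in the Appendix.
\end{proof}

{\bf Information processing task}:
Alice holds a system $S$ of dimension $M=e^{n\cR}$. Its state is $\one/M$,
and $\ket{\phi}^{AS}$ is a purification. She encodes $S$ into
$A^{\prime n}$ and sends this through $\cN^{\otimes n}$, where
$\cN^{A'\to B}$ is a quantum channel. Call the resulting state
$\rho=\rho^{AB^n}$. Bob decodes with a completely positive, trace preserving
map $\cT^{B^n\to\hat S}$, where $\hat S$ is a copy of $S$. For an operator
$X$ on $AB^n$, define
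\[
f(X):=\bra{\phi}(\mathrm{id}\otimes\cT)(X)\ket{\phi}.
\]
The fidelity of the protocol is $f(\rho)$, and the protocol is an
$(n,\cR,1-\bF)$ code if $f(\rho)\ge\bF$.

Restricting $A$ to the support of its state changes none of these
quantities, so we take $|A|=M$. We also take $M\ge2$, since nothing is sent
when $M=1$. We need two facts.

\noindent{\bf Property 1}:
The linear functional $f$ preserves the operator order, because $\cT$ is
completely positive. Since $\cT$ preserves the trace and $\phi^S=\one/M$,
\[
f(\one\otimes Y)=M^{-1}\tr Y .
\]

\noindent{\bf Property 2}:
Let $U_0=\one,U_1,\dots,U_{M^2-1}$ be the unitaries
$\ket{j}\mapsto e^{2\pi i bj/M}\ket{j+a}$ on $A$, with
$a,b\in\mathbb{Z}_M$. Summing over $b$ and then over $a$ gives
$\sum_kU_k\ket{j}\bra{l}U_k^\dagger=M\delta_{jl}\one$. By linearity,
$\sum_kU_kXU_k^\dagger=M\,\one\otimes\tr_AX$ for every $X$ on $AB^n$. Put
$\rho_k:=U_k\rho U_k^\dagger$. The choices $X=\rho^\lambda$ and $X=\rho$,
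the latter with Property 1, give
\begin{equation}
\label{twirl}
\sum_k\rho_k^\lambda=M\,\one\otimes\omega^\lambda,
\qquad \sum_kf(\rho_k)=1 .
\end{equation}

We can now prove the bounds. Theorem 1 of Ref.~\cite{sw} is part (ii) below,
restricted to $\lambda\le2$ and $\bF\ge e^{-n\cR}$.

\begin{theorem}
\label{main}
Let $\lambda>1$ and $s=\lambda^{-1}-1$. For every $(n,\cR,1-\bF)$ code,

(i) $\bF\le e^{sn\cR-E_0(s)_\rho}$;

(ii) if $\bF\ge e^{-2n\cR}$, then
\[
\bD_\lambda(\bF\|e^{-n\cR})\le K_\lambda(A\rangle B^n)_\rho .
\]
\end{theorem}
\begin{proof}
(i) By Eq.~\eqref{twirl}, $\rho^\lambda\le M\,\one\otimes\omega^\lambda$.
Monotonicity of the root gives Eq.~\eqref{key}, and Property 1 then gives
\[
\bF\le f(\rho)\le M^{1/\lambda-1}\tr\omega=e^{sn\cR-E_0(s)_\rho}.
\]

(ii) We may assume $\bF<1$, as the case $\bF=1$ follows by letting
$\bF\uparrow1$. Put $t_0=\bF$, $t_k=(1-\bF)/(M^2-1)$ for $k\ge1$, and
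$\tau=\sum_kt_k^\lambda$. The hypothesis on $\bF$ says that $t_0\ge t_1$.
We have
\begin{align*}
\tau &\stackrel{a}{\le} \sum_k t_k^{\lambda-1}f(\rho_k)
= \tau f\bigg[\sum_k\frac{t_k^\lambda}{\tau}
\Big(\frac{\rho_k^\lambda}{t_k^\lambda}\Big)^{1/\lambda}\bigg] \\
&\stackrel{b}{\le} \tau f\bigg[\Big(\frac1\tau\sum_k\rho_k^\lambda\Big)^{1/\lambda}\bigg]
\stackrel{c}{=} \Big(\frac{\tau}{M}\Big)^{1-1/\lambda}\tr\omega .
\end{align*}
Step $a$ holds because $\sum_kf(\rho_k)=1$, so that its right side exceeds
its left side by $(t_0^{\lambda-1}-t_1^{\lambda-1})[f(\rho)-\bF]\ge0$.
Step $b$ is concavity of the root with the weights $t_k^\lambda/\tau$.
Step $c$ is Eq.~\eqref{twirl} and Property 1. Rearranging gives
$M^{\lambda-1}\tau\le(\tr\omega)^\lambda$, that is,
\begin{equation}
\label{two}
\bF^\lambda M^{\lambda-1}+(1-\bF)^\lambda\Big(M-\frac1M\Big)^{1-\lambda}
\le(\tr\omega)^\lambda .
\end{equation}
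The left side is $e^{(\lambda-1)\bD_\lambda(\bF\|1/M)}$ by definition, and
Lemma \ref{closed} finishes the proof.
\end{proof}

The proof used nothing about $\rho$ except that it is a state with $|A|=M$.
It therefore also covers entanglement generation, in which Alice prepares an
arbitrary state of $AA^{\prime n}$ with $|A|=M$.

The bound is tied to the coherent information
$I(A\rangle B)_\rho=H(B)_\rho-H(AB)_\rho$, where $H$ is the von Neumann
entropy, by Theorem 2 of Ref.~\cite{sw}. We include that result for
completeness.

\begin{theorem}
\label{props}
For every state $\rho^{AB}$, the function $E_0(s)_\rho$, defined by the same
formula at $s=0$, has value $0$ and derivative $I(A\rangle B)_\rho$ there.
Moreover, $E_0(s)_\rho+(s+1)\ln|A|$ is nondecreasing on $(-1,0]$.
\end{theorem}
\begin{proof}
This is given in the Appendix.
\end{proof}

Sharma and Warsi also remark that their theorem holds for any divergence
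that is assumed to obey data processing and whose binary form
$\bD(\alpha\|\beta)$ increases for $\alpha\ge\beta$. Under those hypotheses
there is nothing left to simplify. As they show, one applies the channel
$X\mapsto\mathrm{diag}(f(X),\tr X-f(X))$, which takes every
$\one\otimes\sigma$ to $\mathrm{diag}(1/M,M-1/M)$. For the R\'enyi
divergence, the work lies in establishing data processing, and this is the
step that the proof above removes.

\section{Erasure channel with maximally entangled inputs}

We next recover the application in Ref.~\cite{sw}. The erasure channel on a
$d$-dimensional input is $\cN(X)=(1-p)X+p\,(\tr X)\ket{e}\bra{e}$, where
$\ket{e}$ is orthogonal to the input space. Its quantum capacity is
$Q(\cN)=\max\{1-2p,0\}\ln d$ \cite{bds}.

\begin{theorem}
\label{erasure}
Suppose that the input $\rho^{AA^{\prime n}}$ to $n$ uses of the erasure
channel is maximally entangled with Schmidt rank $d^n$. Then, for all
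$s\in(-1,0)$,
\[
\bF\le\Big\{e^{s\cR}\big[(1-p)d^{-s}+pd^{s}\big]\Big\}^n .
\]
If $\cR>Q(\cN)$, the expression in braces is less than $1$ for some such
$s$, independent of $n$.
\end{theorem}
\begin{proof}
Up to an isometry on $A$, which does not affect $\omega$, the output is the
$n$th tensor power of $(1-p)\Phi+p\,(\one/d)\otimes\ket{e}\bra{e}$, where
$\Phi$ is maximally entangled with Schmidt rank $d$. The two terms have
orthogonal supports. With $\Pi$ the projector onto the unerased subspace, it
follows that
\[
\omega=\big[(1-p)d^{-1/\lambda}\,\Pi+p\,d^{s}\ket{e}\bra{e}\big]^{\otimes n}.
\]
Taking the trace and applying Theorem \ref{main}(i) gives the bound. At
$s=0$, the logarithm of the expression in braces vanishes and has derivative
$\cR-(1-2p)\ln d$. If $\cR>Q(\cN)$, this derivative is positive, so the
logarithm is negative for small $s<0$.
\end{proof}

The hypothesis on the input is that of Ref.~\cite{sw}, and it is
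restrictive. It forces $\cR=\ln d$ in the transmission task and
$\cR\ge\ln d$ in entanglement generation. The strong converse for arbitrary
codes is a deeper statement that we do not prove. It has recently been
obtained for degradable and antidegradable channels, which include the
erasure channel \cite{kondra}, and for all finite-dimensional memoryless
channels \cite{ct,bt}.

In summary, the exponential bound of Sharma and Warsi is the bound of Ogawa
and Nagaoka applied to the $M^2$ dense coding conjugates of the channel
output. A weighted form of the same argument gives their main theorem. The
only matrix inequalities required are the monotonicity and concavity of the
root.

\appendix
\section{Appendix}

\section{Proof of Lemma 1}

We use the standard integral for a power and the variational formula for a
parallel sum \cite{ad}. Rescaling $u$ shows that
$x^\theta=c\int_0^\infty\frac{x}{x+u}\,u^{\theta-1}du$ for all $x\ge0$, with
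a constant $c=c(\theta)>0$. Completing the square shows that
$\frac{x}{x+u}|v|^2=\min_{w\in\mathbb{C}}\{|v-w|^2+\frac xu|w|^2\}$. Applying
these to each coordinate of a vector $v$ in an eigenbasis of $X$, we get
\begin{multline*}
\bra{v}X^\theta\ket{v} \\
=c\int_0^\infty\min_w\Big\{\|v-w\|^2+\frac{\bra{w}X\ket{w}}{u}\Big\}
u^{\theta-1}du .
\end{multline*}
The expression in braces is affine and nondecreasing in $X$. Its minimum
over $w$ is therefore concave and nondecreasing in $X$, and so is the
integral. \qed

\section{Proof of Lemma 2}

Let $\sigma=\sum_j\sigma_j\ket{j}\bra{j}$ be a spectral decomposition with
all $\sigma_j>0$. If $D_\lambda(\rho\|\one\otimes\sigma)$ is finite, the
vectors $\ket{j}$ span a space containing the support of $\omega$. Using the
convexity of the scalar function $x^\lambda$ twice, we get
\begin{align*}
\tr\rho^\lambda(\one\otimes\sigma^{1-\lambda})
&=\sum_j\sigma_j^{1-\lambda}\bra{j}\omega^\lambda\ket{j} \\
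&\ge\sum_j\sigma_j\Big(\frac{\bra{j}\omega\ket{j}}{\sigma_j}\Big)^{\lambda}
\ge(\tr\omega)^\lambda .
\end{align*}
Equality holds for $\sigma=\omega/\tr\omega$. \qed

\section{Proof of Theorem 2}

We follow Refs.~\cite{on,sw}. On the support of $\rho^B$, the matrix
$\tr_A\rho^\lambda$ is positive definite and smooth in $\lambda>0$. Hence
$Z(\lambda)=\tr(\tr_A\rho^\lambda)^{1/\lambda}$ is smooth, and $Z(1)=1$.
Differentiating the two occurrences of $\lambda$ separately gives
\[
Z'(1)=\tr\rho\ln\rho-\tr\rho^B\ln\rho^B=I(A\rangle B)_\rho .
\]
Since $E_0(s)_\rho=-\ln Z(1/(1+s))$, the claims at $s=0$ follow.

For the last claim, put $M=|A|$ and
$P_\lambda=(M^{-2}\sum_k\rho_k^\lambda)^{1/\lambda}$. The first identity in
Eq.~\eqref{twirl} gives
\[
E_0(s)_\rho+(s+1)\ln M=\ln M-\ln\tr P_\lambda .
\]
For $1\le\mu<\lambda$, concavity of the power $\mu/\lambda$ gives
$P_\mu^\mu\le P_\lambda^\mu$, and monotonicity of the power $1/\mu$ gives
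$P_\mu\le P_\lambda$. As $\lambda$ decreases with $s$, the claim follows.
\qed

\section{A second proof of Theorem 1 for $\lambda\le2$ using only scalar
inequalities}

This section is not needed for anything above. It shows that, in the range
$1<\lambda\le2$ of Ref.~\cite{sw}, even Lemma \ref{root} can be avoided. We
expand in two eigenbases, as Nussbaum and Szko{\l}a do \cite{ns}, and then
use the familiar tensor power trick.

Let $\rho=\sum_ir_i\ket{a_i}\bra{a_i}$ and
$\xi=\sum_jx_j\ket{b_j}\bra{b_j}$ be spectral decompositions with
$r_i,x_j>0$, and suppose that the support of $\xi$ contains that of $\rho$.
Let $0\le T\le\one$. Put $c_{ij}=|\langle a_i|b_j\rangle|$,
$T_{ij}=|\bra{b_j}T\ket{a_i}|$ and $G=\tr\rho^\lambda\xi^{1-\lambda}$. Then
$\tr\rho T\le\sum_{ij}r_ic_{ij}T_{ij}$, and each summand equals
\[
\big(r_i^\lambda x_j^{1-\lambda}c_{ij}^2\big)^{\frac12}
\big(r_iT_{ij}^2\big)^{\frac{2-\lambda}{2}}
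\big(x_jT_{ij}^2\big)^{\frac{\lambda-1}{2}} .
\]
The three exponents are nonnegative and sum to one. H\"older's inequality
and $T^2\le T$ therefore bound $\tr\rho T$ by
$G^{1/2}(\tr\rho T)^{(2-\lambda)/2}(\tr\xi T)^{(\lambda-1)/2}$, so that
\begin{equation}
\label{test}
(\tr\rho T)^\lambda\le G\,(\tr\xi T)^{\lambda-1}.
\end{equation}
Take $\xi=\one\otimes\omega/\tr\omega$, and define $T$ by $\tr XT=f(X)$.
Then $0\le T\le\one$, $G=(\tr\omega)^\lambda$ and $\tr\xi T=1/M$. Thus
Eq.~\eqref{test} gives part (i).

For part (ii), let $y$ and $z$ be the two terms on the left of
Eq.~\eqref{two}, with $f(\rho)$ in place of $\bF$. Apply Eq.~\eqref{test} to
$\rho^{\otimes m}$, $\xi^{\otimes m}$, and the sum of all tensor products
with $k$ factors $T$ and $m-k$ factors $\one-T$. Since
$\tr\xi(\one-T)=M-1/M$, this gives $\binom mk y^kz^{m-k}\le G^m$. Summing
over $k$ gives $(y+z)^m\le(m+1)G^m$, and letting $m\to\infty$ gives
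$y+z\le G$. The left side of Eq.~\eqref{two} is convex in $\bF$ with its
minimum at $M^{-2}$, so it is at most $y+z$ when $M^{-2}\le\bF\le f(\rho)$.
Lemma \ref{closed} again finishes the proof. \qed

\end{document}
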